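# WHERE THE NONPARAMETRIC MAXIMUM LIKELIHOOD RATIO TEST IS OPTIMAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Zhang and Zhang (2001) showed that in Gaussian white noise the maximum likelihood ratio test over a Sobolev ellipsoid of order $k>1/2$ misses the minimax rate when the null hypothesis is the center of the ellipsoid. We ask whether it does better at any other simple null, and answer the question for fixed nulls and fixed error probabilities. The test is rate optimal if and only if the null lies on the boundary and has Besov smoothness $2k+1/4$. Under the little-$o$ version of this condition we find its exact efficiency. For $k=2$ its separation radius exceeds the minimax radius by about five percent, and a generalized likelihood ratio test based on Pinsker's estimator removes this excess. At boundary nulls with power-law tails of smoothness $\beta\in(k,2k+1/4)$, $\beta\ne2k$, we find the exact rate and show that the test is asymptotically biased. A $\chi^2$ approximation holds throughout the ellipsoid, but its Wilks constant falls from $(4k+2)/(2k-1)$ in the interior to $2+1/(2k)$ at smooth boundary points.

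*Key words and phrases.* Boundary null hypothesis, Gaussian white noise, maximum likelihood ratio, minimax testing, Sobolev ellipsoid, Wilks phenomenon.

## 1. Introduction

**1.1. Background.** The likelihood ratio principle has a poor reputation in function spaces. A standard reason is an example of Fan, Zhang and Zhang (2001), hereafter FZZ. One observes
$$Y_j=\theta_j+n^{-1/2}\varepsilon_j,\qquad j=1,2,\dots,\tag{1.1}$$
with independent standard normal errors, and the parameter space is
$$\mathscr F_k=\{\theta:J(\theta)\le1\},\qquad J(\theta)=\sum_j j^{2k}\theta_j^2,\qquad k>1/2 .$$
For $H_0:\theta=0$, FZZ proved that the log maximum likelihood ratio, multiplied by $r_k=(4k+2)/(2k-1)$, is approximately $\chi^2$. They also proved that the test misses the optimal rate of Ingster (1993). The constraint dictates the amount of smoothing, and that amount is wrong for testing. This finding was a main motivation for their generalized likelihood ratio tests.

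**1.2. Position of the null hypothesis.** A generalized likelihood ratio test of $H_0:\theta=\theta^0$ can be applied to $Y-\theta^0$, so little is lost by taking $\theta^0=0$. This reduction is not available for the maximum likelihood ratio statistic
$$\lambda_n=\sup_{\theta\in\mathscr F_k}\Big\{n\langle Y-\theta^0,\theta-\theta^0\rangle-\frac n2\|\theta-\theta^0\|^2\Big\},\tag{1.2}$$
because $\mathscr F_k$ is not translation invariant. We therefore ask: *at which points $\theta^0\in\mathscr F_k$, if any, is the maximum likelihood ratio test optimal?*

Call $\theta^0$ an *interior* point if $J(\theta^0)<1$ and a *boundary* point if $J(\theta^0)=1$. At a boundary point, a given signal is tested against all signals that are no rougher than it. We measure the smoothness of the null by its tail energy
$$\mathcal T(m)=\sum_{j\ge m}(\theta^0_j)^2 .$$

**1.3. Wilks phenomenon.** We show that a $\chi^2$ approximation holds uniformly over $\mathscr F_k$, and that the constant $r_k$ is correct at every fixed interior point. On the boundary the constant depends on the smoothness of the null, and every value between $r_k$ and $2+1/(2k)$ occurs. Thus the $\chi^2$ shape is universal, but its scaling is not.

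**1.4. Optimality.** Our main result is that the test is minimax rate optimal at a fixed $\theta^0$ if and only if
$$J(\theta^0)=1\quad\text{and}\quad\mathcal T(m)=O(m^{-4k-1/2}).\tag{1.3}$$
The comparison is with the best test of the same null against the same alternatives. No regularity of the sequence $\theta^0$ is assumed in either direction.

A heuristic calculation suggests why the boundary helps. To acquire new roughness, a signal near a smooth boundary point must first move inward. A move of $\ell$ standard errors frees roughness of order $\ell n^{-1/2}$. A maximum likelihood fit with $d$ degrees of freedom moves about $\sqrt d$ standard errors and uses the freed roughness to fit noise. A hard alternative can move only $O(1)$ standard errors, and uses the freed roughness to spread energy $\sqrt m/n$ over $m$ coordinates. The two balances are
$$d^{2k+1}/n\asymp\sqrt d\,n^{-1/2}\qquad\text{and}\qquad m^{2k}\sqrt m/n\asymp n^{-1/2}.$$
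They are the same equation, so maximum likelihood selects the dimension $d\asymp n^{1/(4k+1)}$ that testing requires. The tail condition in (1.3) says that the unfitted energy of the null, $n\mathcal T(d)$, is at most of the order $\sqrt d$ of the noise in the statistic.

**1.5. Related literature.** At $\theta^0=0$, the minimax rate is due to Ingster (1993) and the exact constant to Ermakov (1990). Ji and Nussbaum (2017) explain the analogy between Ermakov's theory and that of Pinsker (1980).

Wei and Wainwright (2020) showed that the minimax radius varies with the position of the null in an ellipsoid. They used projection tests, and their general lower bound degenerates on the boundary itself. Wei, Fang and Wainwright (2020) found that constrained least squares has squared error of order $n^{-4k/(4k+1)}$ near certain boundary points, which corresponds to the dimension $d$ above. The saturation of spline bias at smoothness $2k$, and the role of endpoint conditions in it, are classical [Rice and Rosenblatt (1983)].

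In fixed dimension, likelihood ratios at a boundary null are governed by the tangent cone [Chernoff (1954)]. In our problem the curvature matters as well. Wei, Wainwright and Guntuboyina (2019) proved that the likelihood ratio test is rate optimal for some cones and not for others.

The closest general theory is that of Han, Sen and Shen (2022). For a point of a closed convex set in finite dimensions, they bound the error of the normal approximation and express the power through the mean and variance of the statistic. The normal limit in our Theorem 1 is of their type, and what we add to it is the evaluation of the constants. To our knowledge, the maximum likelihood ratio test has not previously been shown to be optimal at any point of a Sobolev ellipsoid.

**1.6. Outline of the paper.** Section 2 treats the null distribution. Section 3 gives the characterization (1.3), the exact efficiency and the behavior at rough boundary points. Section 4 discusses the scope of the results, and Section 5 contains the proofs.

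## 2. Null distributions over the ellipsoid

As in FZZ, $r_n\lambda_n\overset a\sim\chi^2_{a_n}$ means that $a_n\to\infty$ and $(r_n\lambda_n-a_n)/\sqrt{2a_n}\to N(0,1)$ in law. Let $\xi_n$ be the unique positive solution of
$$\sum_j\frac{j^{2k}\{(\theta_j^0)^2+1/n\}}{(1+\xi j^{2k})^2}=1.\tag{2.1}$$
With $w_j=(1+\xi_nj^{2k})^{-1}$, put
$$d_n=\sum w_j,\qquad V_n=n\sum(1-w_j)^2(\theta_j^0)^2,\qquad\kappa_n=\frac{2V_n}{\sum w_j(1-w_j)},$$
$$M_n=\sum w_j(2-w_j)-V_n,\qquad\sigma_n^2=2\sum w_j^2+4V_n .$$
We also write
$$\Psi=\sum j^{4k}(\theta_j^0)^2,\qquad I_k=\frac{\pi/(2k)}{\sin(\pi/(2k))}.$$

**Theorem 1.** *Let $\theta^0\in\mathscr F_k$ depend arbitrarily on $n$. Under $H_0$, $(2\lambda_n-M_n)/\sigma_n\to N(0,1)$ in law, and $r_n\lambda_n\overset a\sim\chi^2_{a_n}$ with $r_n=4M_n/\sigma_n^2$ and $a_n=2M_n^2/\sigma_n^2$. Moreover, $0\le\kappa_n\le1$ and*
$$r_n=\frac{4k+2-\kappa_n}{2k-1+\kappa_n}+o(1).\tag{2.2}$$
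*For fixed $\theta^0$ the following limits hold.*

(i) *At an interior point, $r_n\to(4k+2)/(2k-1)$.*

(ii) *At a boundary point with $\mathcal T(m)\sim cm^{-2\beta}$, $c>0$ and $k<\beta<2k$,*
$$r_n\to\frac{2k(2\beta+1)}{(2k+1)\beta-2k}.$$

(iii) *At a boundary point with $\Psi<\infty$, $r_n\to2+1/(2k)$.*

The limit in (ii) joins those in (i) and (iii) as $\beta$ runs from $k$ to $2k$.

## 3. Power of maximum likelihood ratio tests

Fix $\alpha,\gamma\in(0,1/2)$ and put $u=z_\alpha+z_\gamma$, where $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$. The separation radius of a level $\alpha$ test $\phi$ is
$$\rho_n(\phi)=\sup\{\|\theta-\theta^0\|:\theta\in\mathscr F_k,\ E_\theta\phi<1-\gamma\}.$$
Let $\rho_n^*$ be its infimum over level $\alpha$ tests. Let $\rho_n^{\rm ML}$ be the radius of the test that rejects when $\lambda_n$ exceeds its upper $\alpha$ null quantile.

**3.1. Rate optimality.** We need the minimax radius as a benchmark. For $\eta>0$, let
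$$h_j=-\sqrt n\,\theta_j^0\frac{\eta j^{2k}}{1+\eta j^{2k}},\qquad s=n-J(\sqrt n\,\theta^0+h).$$
The quantity $\|h\|^2+2k\eta s$ increases continuously from $0$ to $\infty$ with $\eta$. Define $\eta$ and then $N$ by
$$\|h\|^2+2k\eta s=u^2,\qquad N^{4k+1}=\frac{(2k+1)(4k+1)s}{2k\eta}.\tag{3.1}$$

**Lemma 3.1.** *For any sequence of nulls in $\mathscr F_k$, we have $\eta s\asymp1$, $s\gtrsim\sqrt n$ and*
$$n(\rho_n^*)^2\sim(4k+1)sN^{-2k}\asymp s^{1/(4k+1)}.$$

At $\theta^0=0$ this is Ermakov's theorem. The lemma is auxiliary. Its proof combines the method of Ermakov and Ingster with an inward shift like that of Wei and Wainwright (2020).

**Condition (A).** $J(\theta^0)=1$ and $\mathcal T(m)=O(m^{-4k-1/2})$.

The tail bound is membership in the Besov sequence space $B^{2k+1/4}_{2,\infty}$. It implies $\Psi<\infty$.

**Theorem 2.** *Let $\theta^0\in\mathscr F_k$ be fixed. Then $\rho_n^{\rm ML}=O(\rho_n^*)$ if and only if Condition* (A) *holds. In that case*
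$$\rho_n^{\rm ML}\asymp\rho_n^*\asymp n^{-(8k+1)/(16k+4)}.$$
*Furthermore, suppose that $\theta^0$ satisfies Condition* (A) *and that the null is replaced by $(1-e_n)^{1/2}\theta^0$, where $0\le e_n\le1$. Then $\rho_n^{\rm ML}=O(\rho_n^*)$ if and only if $e_n=O(n^{-1/2})$.*

**3.2. Exact constants.** A slightly stronger condition determines the efficiency.

**Condition (B).** $J(\theta^0)=1$ and $\mathcal T(m)=o(m^{-4k-1/2})$.

Put
$$N_n=\{(2k+1)(4k+1)\Psi n/k\}^{1/(4k+1)},\qquad d_n^*=\frac{2kN_n}{2k+1}.$$
Consider the generalized likelihood ratio obtained by evaluating the expression in braces in (1.2) at the Pinsker estimator $\tilde\theta_j=\{1-(j/N_n)^k\}_+Y_j$. Let $\rho_n^{\rm P}$ be the radius of the corresponding level $\alpha$ test.

**Theorem 3.** *For fixed $\theta^0$ satisfying Condition* (B),
$$n(\rho_n^{\rm ML})^2\sim u\sqrt{2d_n},\qquad d_n\sim(4kI_k^{4k}\Psi n)^{1/(4k+1)},$$
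$$n(\rho_n^{\rm P})^2\sim n(\rho_n^*)^2\sim u\sqrt{2d_n^*}.$$
*Consequently,*
$$\frac{\rho_n^{\rm ML}}{\rho_n^*}\to C_k=\Big[\Big\{\frac{(2k+1)I_k}{2k}\Big\}^{4k}\frac{2k}{4k+1}\Big]^{1/(16k+4)} .$$

The limit does not depend on $\theta^0$, $\alpha$ or $\gamma$. Table 1 shows that the loss is small, although the test involves no tuning.

**Table 1.** *Wilks constants and the ratio $C_k$*

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\lim r_n$, interior | 6.000 | 3.333 | 2.800 | 2.571 | 2.444 |
| $\lim r_n$, boundary with $\Psi<\infty$ | 2.500 | 2.250 | 2.167 | 2.125 | 2.100 |
| $C_k$ | 1.134 | 1.052 | 1.032 | 1.023 | 1.018 |

**Remark 3.1.** An estimator with weights $l_j$ gives a generalized likelihood ratio with quadratic weights $1-(1-l_j)^2$. This map sends Pinsker's weights $\{1-(j/N)^k\}_+$ to Ermakov's weights $\{1-(j/N)^{2k}\}_+$, which explains the choice of $\tilde\theta$.

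**3.3. Rough boundary points.** Below the threshold the test loses a power of $n$, and it is also biased.

**Theorem 4.** *Let $\theta^0$ be a fixed boundary point with $\mathcal T(m)\sim cm^{-2\beta}$, where $c>0$, $k<\beta<2k+1/4$ and $\beta\ne2k$. Put $\bar\beta=\min(\beta,2k)$. Then*
$$\rho_n^{\rm ML}\asymp n^{-\beta/(2\bar\beta+1)},\qquad\rho_n^*\asymp n^{-1/2+k/\{2\bar\beta(4k+1)\}}.$$
*There are alternatives in $\mathscr F_k$, at distance of order $\rho_n^{\rm ML}$ from $\theta^0$, at which the power of the maximum likelihood ratio test tends to zero.*

**Remark 3.2.** Both behaviors occur for elementary functions. Take $k=1$ and the basis $\sqrt2\cos(\pi jt)$. Then $\mathscr F_1$ consists of the mean zero functions on $[0,1]$ with $\int(f')^2\le\pi^2$.

- The boundary null $\sqrt2\cos(\pi t)$ has Wilks constant $5/2$, and the test attains the minimax rate $n^{-9/20}$.
- The boundary null $\pi(t-1/2)$ has coefficients $-2\sqrt2/(\pi j^2)$ for odd $j$ and zero for even $j$, so $\beta=3/2$. Its Wilks constant is $16/5$. The test has rate $n^{-3/8}$, while the minimax rate is $n^{-13/30}$.

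## 4. Discussion

The suboptimality found by FZZ depends on where the null lies. In their own model and parameter space, the test is optimal on an explicitly described part of the boundary. The threshold $2k+1/4$ cannot be read off from the null distribution: for $2k<\beta<2k+1/4$, the Wilks constant and the order of the degrees of freedom are those of the smoothest nulls, yet the test is biased and not rate optimal.

Our results concern simple nulls and an ellipsoid of known radius. The calculation in Section 1.4 suggests a similar phenomenon for other smooth roughness functionals, but we have not proved this.

## 5. Proofs

Put $b_j=j^{2k}$, $\mu=\sqrt n\,\theta^0$ and $X=\sqrt n\,Y$. Write an alternative as $\nu=\sqrt n\,\theta=\mu+\delta$, so that $J(\nu)\le n$. Products of sequences are coordinatewise, and we often omit the subscripts $j$ and $n$. Alternatives may depend on $n$, and so may the null unless it is said to be fixed. For $\xi>0$, let $x_j=\xi b_j$ and $w_j=1/(1+x_j)$, so that $xw=1-w$.

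We use three elementary facts. First, comparison with the integrals of $(1+y^{2k})^{-1}$ and $(1+y^{2k})^{-2}$ gives
$$0\le I_k\xi^{-1/(2k)}-\sum w\le1,\qquad\sum w(1-w)=\frac1{2k}\sum w+O(1).\tag{5.1}$$

Second, a sum $\sum\{c_j(\varepsilon_j^2-1)+l_j\varepsilon_j\}$ of variance one with $\max|c_j|\to0$ is asymptotically $N(0,1)$. Indeed, its log moment generating function is
$$\sum\Big\{-zc_j-\tfrac12\log(1-2zc_j)+\frac{z^2l_j^2}{2-4zc_j}\Big\}\to\frac{z^2}2 .$$
We refer to this as the central limit theorem.

Third, fix $\theta^0$ and let $p=\beta/k$. Let $F$ be increasing and locally absolutely continuous, with $F(0)=0$ and $C_F=\int_0^\infty x^{-p}F'(x)\,dx<\infty$. If $m^{2\beta}\mathcal T(m)\to c\ge0$, dominated convergence gives, as $\xi\to0$,
$$\sum(\theta_j^0)^2F(\xi b_j)=\int_0^\infty\Big\{\sum_{b_j>x/\xi}(\theta_j^0)^2\Big\}F'(x)\,dx=\{cC_F+o(1)\}\xi^p.\tag{5.2}$$
If only $\mathcal T(m)=O(m^{-2\beta})$, the left side is $O(\xi^p)$.

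**Proof of Theorem 1.** Write $\Lambda(\mu)=2\lambda_n$. Almost surely $\sum\varepsilon_j^2/b_j<\infty$, so $\langle\varepsilon,v\rangle$ converges whenever $J(v)<\infty$. The Lagrangian
$$2\langle X-\mu,v-\mu\rangle-\|v-\mu\|^2+\xi\{n-J(v)\}$$
is maximized at $v=wX$, with value
$$G(\xi)=\sum w(X-\mu-x\mu)^2+\xi\{n-J(\mu)\}.$$
Thus $\Lambda(\mu)\le G(\xi)$, with equality if $J(wX)=n$. Such a $\xi$ exists almost surely, because $J(wX)$ decreases continuously from $\infty$ to $0$. Hence
$$\Lambda(\mu)=\min_{\xi>0}G(\xi),\qquad G'=n-\sum bw^2X^2,\qquad G''=2\sum b^2w^3X^2.\tag{5.3}$$

The null mean of $G$ is
$$g_\mu(\xi)=\sum w+R_\mu(\xi)+\xi\{n-J(\mu)\},\qquad R_\mu(\xi)=\sum x^2w\mu^2 .$$
Equation (2.1) says that $g_\mu'(\xi_n)=0$. From now on $x$, $w$ and $R=R_\mu$ are evaluated at $\xi_n$ unless stated otherwise. Since $x(1-w^2)=x^2w+(1-w)^2$, the equation becomes
$$\sum w(1-w)=\xi_n\{n-J(\mu)\}+R+V,\qquad\text{where }V\le R.\tag{5.4}$$
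It follows that $g_\mu(\xi_n)=M$, $0\le\kappa\le1$, $d\le M\le2d$ and $\sigma^2\le2d$.

Since $b_j\ge1$, the right side of the equation in (5.4) is at least $n\xi_n^2/(1+\xi_n)$. By (5.1), for large $n$ and uniformly in the null,
$$\xi_n\le\bar\xi:=C n^{-2k/(4k+1)},\qquad\sigma^2\asymp d\asymp\xi_n^{-1/(2k)}\asymp\xi_n\{n-J(\mu)\}+R,\tag{5.5}$$
where $C$ depends only on $k$. In particular $d\to\infty$.

Under $H_0$,
$$G(\xi_n)-M=\sum w(\varepsilon^2-1)-2\sum(1-w)\mu\varepsilon.\tag{5.6}$$
This has variance $\sigma^2$, and the central limit theorem applies.

Next, $\xi_nG'(\xi_n)$ has mean zero and variance $\sum x^2w^4(2+4\mu^2)\le\sigma^2$. For all $\xi\le2\xi_n$,
$$\xi_n^2G''(\xi)\ge\frac2{125}\sum_{1\le x_j\le2}X_j^2 .$$
The sum has a number of terms of order $d$, and is stochastically at least a central $\chi^2$ variable with that many degrees of freedom. So the right side exceeds $cd$ with probability tending to one, for some $c>0$. With probability tending to one, therefore, $G'(2\xi_n)>0$ and
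$$0\le G(\xi_n)-\Lambda(\mu)\le\frac{\{\xi_nG'(\xi_n)\}^2}{2cd}=O_p(1).$$
This proves the normal limit, and the $\chi^2$ statement is a rewriting of it. The same bound on $g_\mu''$, together with convexity, gives
$$g_\mu(\xi)-M\gtrsim d\min\{(\xi/\xi_n-1)^2,1\}\qquad\text{for all }\xi>0.\tag{5.7}$$

By (5.1), $4M=(d/k)(4k+2-\kappa)+O(1)$ and $\sigma^2=(d/k)(2k-1+\kappa)+O(1)$. This gives (2.2).

In case (i), $V\le R=n\xi_n\sum b(\theta^0)^2(1-w)=o(n\xi_n)$. Hence $\kappa\to0$ by (5.4).

On the boundary, $\kappa=2V/(R+V)$. In case (ii), apply (5.2) to $F(x)=x^2/(1+x)$ and to $xF'(x)$, which yield $R/n$ and $(R+V)/n$. Integration by parts shows that the second constant is $pC_F$. Hence $\kappa\to2(1-k/\beta)$. In case (iii), dominated convergence gives $R\sim V\sim n\xi_n^2\Psi$, so $\kappa\to1$. $\square$

**Proof of Lemma 3.1.** We have $\eta b(\mu+h)=-h$. Expanding $J(\nu)$ about $\mu+h$ shows that every alternative satisfies
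$$\eta J(\delta-h)\le\eta s+2\langle h,\delta\rangle-2\|h\|^2.\tag{5.8}$$
Taking $\delta=0$ gives $2\|h\|^2\le\eta s$, so $\eta s\asymp1$ by (3.1). Since $s\ge n\eta/(1+\eta)$, it follows that $\eta\lesssim n^{-1/2}$ and $s\gtrsim\sqrt n$.

Put $P=(4k+1)sN^{-2k}$, $\omega=\eta N^{2k}$ and $\tau_j^2=(\omega-\eta b_j)_+$. Then $N\to\infty$, $P\asymp s^{1/(4k+1)}$ and $\omega P=(4k+1)\eta s$, so $\omega\to0$. Riemann sums give
$$\sum\tau^2\sim P,\qquad\sum b\tau^2\sim s,\qquad\sum\tau^4\sim4k\eta s .$$

*Upper bound.* Reject for large values of
$$\langle h,X-\mu\rangle+\tfrac12\sum\tau^2\{(X-\mu)^2-1\}.$$
The null law of this statistic tends to $N(0,u^2)$. Under $\nu$ it equals its null version plus
$$\langle h,\delta\rangle+\tfrac12\sum\tau^2\delta^2+O_p(\omega\|\delta\|).$$
Now $\tau^2=\omega-\min(\omega,\eta b)$ and $\delta^2\le(\delta-h)^2+2h\delta$. Since $\|h\|\le u$,
$$\sum\tau^2\delta^2\ge\omega\|\delta\|^2-\eta J(\delta-h)-2\omega u\|\delta\|.$$
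By (5.8) and (3.1), the mean shift is at least
$$u^2+\omega(\|\delta\|^2-P)/2-\omega u\|\delta\|.$$
If $\|\delta\|^2\ge(1+t)P$ for a fixed $t>0$, this eventually exceeds $u^2+c\omega\|\delta\|^2$ for some $c>0$. Also $\omega\|\delta\|^2\gtrsim1$ and $\|\delta\|\to\infty$. So the lower limit of the power exceeds $\Phi(u-z_\alpha)=1-\gamma$.

*Lower bound.* Fix $q\in(0,1)$ and take $\delta=h+q\tau\zeta$, with independent symmetric signs $\zeta_j$. Then $\|\delta\|^2\sim q^2P$ and
$$\eta\{J(\nu)-n\}=-(1-q^2+o(1))\eta s-2q\langle h,\tau\zeta\rangle .$$
The last term has variance $O(\omega)$. So $J(\nu)\le n$ with prior probability tending to one.

Under $H_0$ the log likelihood ratio of this mixture is
$$\langle h,\varepsilon\rangle-\tfrac12\|h\|^2-\tfrac12q^2\sum\tau^2+\sum\log\cosh\{q\tau(\varepsilon-h)\}.$$
Use $\log\cosh y=y^2/2-y^4/12+O(y^6)$, together with $\max\tau^2\to0$, $\sum\tau^4=O(1)$ and $\|h\|\le u$. The log likelihood ratio becomes
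$$\langle h,\varepsilon\rangle+\tfrac12q^2\sum\tau^2(\varepsilon^2-1)-\tfrac12u_q^2+o_p(1),\qquad u_q^2=\|h\|^2+\tfrac12q^4\sum\tau^4 .$$
Here $0<\liminf u_q\le\limsup u_q<u$. Apply the central limit theorem, Le Cam's third lemma and the Neyman–Pearson lemma along subsequences on which $u_q$ converges. They show that no level $\alpha$ test has average power above $\Phi(u_q-z_\alpha)+o(1)$. Hence $\liminf n(\rho_n^*)^2/P\ge q^2$. Now let $q\uparrow1$. $\square$

The next two lemmas bound the power of the maximum likelihood ratio test from above and from below. By Theorem 1, the critical value for $\Lambda(\mu)$ is $M+(z_\alpha+o(1))\sigma$. Define the shift and the slack of a perturbation $\delta$ by
$$\Delta(\delta)=\sum w\delta^2-2\sum(1-w)\mu\delta,\qquad S(\delta)=\xi_n\{n-J(\mu+\delta)\}.$$

**Lemma 5.1.** *The following statements hold, also along subsequences.*

(a) *If $\sum w\delta^2=o(d)$, the power at $\mu+\delta$ is at most $\Phi(\Delta(\delta)/\sigma-z_\alpha)+o(1)$. If $\sum w\delta^2=O(d)$ and $\Delta(\delta)/\sqrt d\to-\infty$, the power tends to zero.*

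(b) *For all large $n$, whenever $S(\delta)\ge S_0>0$ and $L\ge1$, there is a $\delta'$ with $S(\delta')\ge0$ and*
$$\|\delta'\|^2\ge\frac{S_0}{2L},\qquad\Delta(\delta')\le\Delta(\delta)+\frac{S_0}{2L^2},\qquad\sum w\delta'^2\le\sum w\delta^2+\frac{S_0}{2L^2}.$$

(c) *Suppose that $\sum w\delta^2=o(d)$, $\Delta(\delta)\le o(\sqrt d)$ and $H=S(\delta)/\sqrt d\to\infty$. Then eventually $n(\rho_n^{\rm ML})^2\ge H^{1/3}\sqrt d/2$.*

**Proof.** Under $\mu+\delta$, $G(\xi_n)-M$ equals the right side of (5.6) plus $\Delta(\delta)+2\sum w\delta\varepsilon$. The last term has variance at most $4\sum w\delta^2$. Since $\Lambda(\mu)\le G(\xi_n)$, part (a) follows.

For large $n$ and every $L\ge1$, at least five indices satisfy $L\le x_j\le2L$. Choose $v$ supported on these indices, with $\|v\|^2=S_0/(2L)$, and orthogonal to the four sequences $\delta$, $w\delta$, $(1-w)\mu$ and $b(\mu+\delta)$. Then $\sum xv^2\le S_0$ and $\sum wv^2\le S_0/(2L^2)$. All cross terms vanish for $\delta'=\delta+v$, which proves (b).

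For (c), apply (b) with $S_0=H\sqrt d$ and $L=H^{2/3}$. By (a), the power at $\mu+\delta'$ is at most $\alpha+o(1)<1-\gamma$. $\square$

For an alternative $\nu$, let $\xi'$, $d'$, $M'$ and $\sigma'$ be the quantities of Section 2 computed with $\nu$ as the null. Put
$$\Gamma=g_\mu(\xi')-M\ge0,\qquad B_n=\sum\mu^2\min\{(\bar\xi b)^4,\bar\xi b\}+\bar\xi\{n-J(\mu)\}.$$

**Lemma 5.2.** *Under any sequence of alternatives there are variables $Z_n\to N(0,1)$ in law such that, for $0<t<1$,*
$$\Lambda(\mu)-M\ge(1-t)\|\delta\|^2+\Gamma-B_n/t+\sigma'Z_n+2\langle\delta,\varepsilon\rangle.\tag{5.9}$$
*The power tends to one if $(\|\delta\|^2+\Gamma)/(\sqrt d+B_n)\to\infty$. In particular, $n(\rho_n^{\rm ML})^2=O(\sqrt d+B_n)$.*

**Proof.** From (1.2), under $\nu$,
$$\Lambda(\mu)=\Lambda(\nu)+\|\delta\|^2+2\langle\delta,\varepsilon\rangle.\tag{5.10}$$
Theorem 1, applied to the sequence $\nu$, gives $\Lambda(\nu)=M'+\sigma'Z_n$.

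Let $y_j=(\xi'b_j)^2/(1+\xi'b_j)$. Since $M'=g_\nu(\xi')$ and $J(\nu)\le n$,
$$M'-g_\mu(\xi')\ge\sum y(\delta^2+2\mu\delta)-\xi'\{n-J(\mu)\}.$$
In each coordinate,
$$(t+y)\delta^2+2y\mu\delta\ge-\frac{y^2\mu^2}{t+y}\ge-\frac{\mu^2}t\min\{(\xi'b)^4,\xi'b\}.$$
As $\xi'\le\bar\xi$, we obtain $M'\ge M+\Gamma-t\|\delta\|^2-B_n/t$. This proves (5.9).

Finally, $\sigma'^2\le2d'\le2g_\mu(\xi')=2(M+\Gamma)$. So the random terms in (5.9) are $O_p(\sqrt d+\sqrt\Gamma+\|\delta\|)$, and the remaining claims follow with $t=1/2$. $\square$

**Proof of Theorem 2.** *Sufficiency.* Let $\theta^0$ satisfy (A), and let the null be $(1-e_n)^{1/2}\theta^0$ with $e_n=O(n^{-1/2})$. This includes $e_n=0$. By (5.5),
$$d\lesssim\bar\xi\sqrt n+n\bar\xi^2\Psi\lesssim n^{1/(4k+1)}.$$
The big-$O$ form of (5.2), with $F(x)=\min(x^4,x)$ and $p=2+1/(4k)$, gives
$$B_n\lesssim n\bar\xi^{2+1/(4k)}+\bar\xi\sqrt n\lesssim n^{1/(8k+2)}.$$
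Hence $n(\rho_n^{\rm ML})^2\lesssim n^{1/(8k+2)}$ by Lemma 5.2. Lemma 3.1 gives the matching bound $n(\rho_n^*)^2\gtrsim n^{1/(8k+2)}$.

*Necessity.* Assume $\rho_n^{\rm ML}=O(\rho_n^*)$. We proceed in three steps.

*Step 1: the null has almost no slack.* Here the null may depend on $n$. Put $H_0=\xi_ns/\sqrt d$. By Lemma 3.1 and (5.5),
$$n(\rho_n^*)^2\asymp H_0^{1/(4k+1)}\sqrt d .$$
Suppose that $H_0\to\infty$ along a subsequence, and take $\delta=h/\log H_0$. Then $\|\delta\|\to0$ and
$$\Delta(\delta)\le\|\delta\|^2+2\sqrt V\|\delta\|=o(\sqrt d).$$
Convexity of $J$ gives $S(\delta)\ge\xi_ns/\log H_0$. By Lemma 5.1(c),
$$n(\rho_n^{\rm ML})^2\gtrsim(H_0/\log H_0)^{1/3}\sqrt d .$$
This contradicts the assumption, because $1/(4k+1)<1/3$. Hence $H_0=O(1)$. Since $n-J(\mu)\le s$, we conclude with (5.5) that
$$n(\rho_n^{\rm ML})^2=O(\sqrt d),\qquad\xi_n\{n-J(\mu)\}=O(\sqrt d),\qquad R\asymp d.\tag{5.11}$$

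At a fixed interior point, the second relation gives $R\le n\xi_n=O(\sqrt d)$, contradicting the third. So a fixed null must lie on the boundary.

For the nulls in the last part of the theorem, $d\asymp R\le n\xi_n^2\Psi$. With (5.5), this forces $\xi_n\asymp n^{-2k/(4k+1)}$. The second relation in (5.11) then gives $e_n=O(n^{-1/2})$, which completes that part.

*Step 2: the weights are nearly constant where the null is concentrated.* Let $\theta^0$ now be a fixed boundary point. Define a probability distribution on the indices by $\pi_j=x_j^2w_j\mu_j^2/R$. For a bounded sequence $f$ and $\delta=f(1-w)\mu$, substitution gives
$$\begin{aligned}S(\delta)&=-R\,E_\pi\{2f+(1-w)f^2\},\\ \Delta(\delta)&=R\,E_\pi(w^2f^2-2wf),\\ \sum w\delta^2&=R\,E_\pi(w^2f^2).\end{aligned}\tag{5.12}$$
Put
$$v=1-\frac{(E_\pi w)^2}{E_\pi w^2}.$$
We claim that $v=O(d^{-1/2})$. Otherwise $y=v\sqrt d\to\infty$ along a subsequence. Take $t=(dy)^{-1/4}$ and
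$$f=-\frac t{\sqrt v}\Big(1-w\frac{E_\pi w}{E_\pi w^2}\Big).$$
Then $E_\pi f^2=t^2$, $E_\pi wf=0$ and $E_\pi f=-t\sqrt v$. By (5.12),
$$\Delta(\delta)=\sum w\delta^2\le Rt^2=o(\sqrt d),\qquad S(\delta)\ge R(2t\sqrt v-t^2)\gtrsim y^{1/4}\sqrt d .$$
Lemma 5.1(c) now contradicts (5.11), which proves the claim.

*Step 3: integration over the smoothing parameter.* Regard $w$, $\pi$ and $v$ as functions of $\xi>0$. These functions do not involve $n$. With $c_j=b_j^2(\theta_j^0)^2$ and $\Psi_l(\xi)=\sum c_jw_j^l$ for $l=1,2,3$, we have
$$v(\xi)=1-\frac{\Psi_2^2}{\Psi_1\Psi_3}=\frac{\xi^2}{2\Psi_1\Psi_3}\sum_{i,j}c_ic_jw_i^3w_j^3(b_i-b_j)^2 .$$
The last form shows that $v$ changes by a bounded factor when $\xi$ does.

By (2.1), $\xi_n$ decreases with $n$. By (5.11), $\xi_n^{-1/(2k)}\asymp n\xi_n^2\Psi_1(\xi_n)$. Since $\xi^2\Psi_1(\xi)$ is increasing, $\xi_n/\xi_{n+1}$ is bounded. Step 2 therefore extends to
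$$v(\xi)=O(\xi^{1/(4k)})\qquad\text{as }\xi\to0.\tag{5.13}$$

From $\xi\Psi_l'=-l(\Psi_l-\Psi_{l+1})$ we obtain
$$\xi\frac{\partial}{\partial\xi}\log\frac{\Psi_1^2}{\Psi_2}=-2\frac{\Psi_3}{\Psi_2}\,v(\xi).$$
Now $\Psi_3\le\Psi_2\le\Psi_1$, and $v(\xi)/\xi$ is integrable at zero by (5.13). Thus $\Psi_1\le\Psi_1^2/\Psi_2$ stays bounded as $\xi\to0$. By monotone convergence, $\Psi<\infty$.

Fix $i$ with $\theta_i^0\ne0$. For small $\xi$, $w_i\ge3/4$ and $\pi_i$ is bounded away from zero. Since $w_j\le1/2$ when $x_j\ge1$,
$$v\ge\operatorname{var}_\pi(w)\ge\frac{\pi_i}{16}\,\pi\{j:x_j\ge1\}\ge\frac{\pi_i}{32\,\xi^2\Psi}\sum_{x_j\ge1}(\theta_j^0)^2 .$$
Taking $\xi=m^{-2k}$ and using (5.13) gives $\mathcal T(m)=O(m^{-4k-1/2})$. $\square$

**Proof of Theorem 3.** We have $R\sim V\sim n\xi_n^2\Psi$. By (5.4) and (5.1), $4kn\xi_n^2\Psi\sim d$. This gives the stated expression for $d_n$, and $\sigma^2\sim2d$. Under (B), formula (5.2) gives $B_n=o(\sqrt d)$.

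In Lemma 3.1, dominated convergence gives $\|h\|^2\sim n\eta^2\Psi$ and $s\sim2n\eta\Psi$. Thus $u^2\sim(4k+1)n\eta^2\Psi$ and $N\sim N_n$. Consequently
$$n(\rho_n^*)^2\sim2u\{(4k+1)n\Psi\}^{1/2}N_n^{-2k}=u\sqrt{2d_n^*}.$$

*Upper bound for $\rho_n^{\rm ML}$.* Fix $0<t<1/3$ and let $\|\delta\|^2\ge(1+3t)u\sigma$. By Lemma 5.2 and passage to subsequences, we may assume that $\|\delta\|^2+\Gamma=O(\sqrt d)$. Then $\xi'/\xi_n\to1$ by (5.7), so $\sigma'^2\le2d'\sim\sigma^2$. Also $\langle\delta,\varepsilon\rangle=o_p(\sigma)$.

Since $(1-t)(1+3t)>1+t$, inequality (5.9) shows that the power is at least
$$P\{\sigma'Z_n>-(z_\gamma+tu)\sigma\}-o(1).$$
The lower limit of this expression is at least $\Phi(z_\gamma+tu)>1-\gamma$.

*Lower bound for $\rho_n^{\rm ML}$.* Fix two coordinates, on at least one of which $\theta^0$ is nonzero. Varying only these, subject to $J(\nu)=n$, traces an ellipse through $\mu$ of diameter of order $\sqrt n$. For large $n$ it contains a point with $\|\delta\|^2=(1-t)u\sigma$. Using $1-w=x-x^2w$ and $J(\nu)=J(\mu)$, we find
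$$\Delta(\delta)=\|\delta\|^2+\sum x^2w(\nu^2-\mu^2)=\|\delta\|^2+O(\xi_n^2\sqrt n\,\|\delta\|)\sim\|\delta\|^2 .$$
By Lemma 5.1(a), the power there is at most $\Phi(z_\gamma-tu)+o(1)$. Letting $t\downarrow0$ in the two bounds proves $n(\rho_n^{\rm ML})^2\sim u\sigma$.

*The Pinsker estimator.* Let $y_j=\min\{1,(j/N_n)^{2k}\}$. Twice the generalized likelihood ratio is $\sum\{(X-\mu)^2-yX^2\}$. Its null law is asymptotically normal, with variance
$$2\sum(1-y)^2+4\sum y^2\mu^2\sim\frac{16k^2N_n}{(2k+1)(4k+1)}+4n\Psi N_n^{-4k}=2d_n^* .$$
Under $\nu$ it equals its null version plus
$$\|\delta\|^2-\sum y(\nu^2-\mu^2)+O_p(\|\delta\|).$$
Since $J(\nu)\le J(\mu)$, Condition (B) and (5.2) give
$$\sum y(\nu^2-\mu^2)\le\sum_{j>N_n}(j/N_n)^{2k}\mu_j^2=o(\sqrt{N_n}).$$
Hence $n(\rho_n^{\rm P})^2\le(1+o(1))u\sqrt{2d_n^*}$, and the reverse inequality follows from $\rho_n^{\rm P}\ge\rho_n^*$. Finally, $C_k=\lim(d_n/d_n^*)^{1/4}$. $\square$

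**Proof of Theorem 4.** As $\xi\to0$, $R_\mu(\xi)\asymp n\xi^{\bar\beta/k}$. This follows from (5.2) if $\beta<2k$, and from $\Psi<\infty$ if $\beta>2k$.

On the boundary, $R_\mu(\eta)\le\eta s\le2R_\mu(\eta)$. Hence $s\asymp1/\eta\asymp n^{k/\bar\beta}$, and Lemma 3.1 gives the order of $\rho_n^*$.

By (5.5), $R\asymp d\asymp n^{1/(2\bar\beta+1)}$. Put
$$Q_n=n\xi_n^{\beta/k}\asymp nd^{-2\beta}\asymp d^{1-2(\beta-\bar\beta)}.$$
Then $Q_n/\sqrt d\to\infty$, and we must show that $n(\rho_n^{\rm ML})^2\asymp Q_n$.

*Upper bound.* If $\beta<2k$, the critical value is $O(d)=O(Q_n)$. The bound then follows from (5.10) and $\Lambda(\nu)\ge0$. If $\beta>2k$, then $\bar\xi\asymp\xi_n$, so $B_n=O(Q_n)$ by (5.2). The bound then follows from Lemma 5.2.

*Lower bound and bias.* Let $W=\operatorname{var}_\pi(w)\le1/4$. Then
$$W\ge\pi\{x\le1\}\,\pi\{x\ge3\}/16 .$$
The assumption on $\mathcal T$ gives $R\,\pi\{x\ge3\}\gtrsim Q_n$. Moreover, $\pi\{x\le1\}$ is bounded away from zero. For $\beta<2k$ this holds because $R\,\pi\{1/2\le x\le1\}\gtrsim Q_n\asymp R$. For $\beta>2k$ it holds because $\pi_i\to b_i^2(\theta_i^0)^2/\Psi$ for each $i$. Therefore $RW\gtrsim Q_n$.

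In (5.12) take $f=(w-E_\pi w)/4-W/16$. Then
$$E_\pi f=-W/16,\qquad E_\pi f^2\le3W/32,\qquad E_\pi wf\ge3W/16 .$$
Hence $S(\delta)\ge RW/32$, $\Delta(\delta)\le-RW/4$ and $\sum w\delta^2\le R$.

Lemma 5.1(b), with $S_0=RW/32$ and $L=1$, produces an alternative $\mu+\delta'$ with
$$\|\delta'\|^2\ge RW/64,\qquad\Delta(\delta')\le-RW/8,\qquad\sum w\delta'^2=O(d).$$
Since $RW/\sqrt d\to\infty$, the power there tends to zero by Lemma 5.1(a). $\square$
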